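# Limits of exact penalization for smooth descriptions of vanishing constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a mathematical program with vanishing constraints (MPVC), the tailored penalty function of Hoheisel, Kanzow and Outrata is locally exact under MPVC-MFCQ, whereas the classical $l_1$-penalty function need not be. We ask whether this can be repaired by describing the feasible set by other smooth inequalities, finitely many, in the original variables and independent of the objective. In general it cannot. We give a quadratic constraint system satisfying MPVC-MFCQ for which no $C^1$-description has an exact $l_1$-penalty function for all linear objectives. For $C^3$-descriptions, no power of the penalty term above $1/2$ suffices, and $1/2$ is sharp. For affine data with $b\ge3$ biactive constraints and objectives with Lipschitz gradient, the best power that $C^\infty$-descriptions can guarantee is exactly $b/(2b-2)$. In the affine case the power $1$ is always attained by a $C^{1,1}$-description, but not always by a $C^2$-description.

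## 1. Introduction

This paper deals with the optimization problem

$$
\min f(x)\quad\text{s.t.}\quad H_i(x)\ge0,\quad G_i(x)H_i(x)\le0\quad\forall i=1,\dots,l, \tag{1}
$$

where $f,G_i,H_i:\mathbb R^n\to\mathbb R$ are at least continuously differentiable. It is known as a *mathematical program with vanishing constraints* (MPVC) and was introduced in [1] as a model for truss topology optimization. We denote its feasible set by $X$.

Hoheisel, Kanzow and Outrata [2] compared the two penalty terms

$$
\psi^{VC}:=\sum_{i=1}^l\max\{0,-H_i,\min\{G_i,H_i\}\},\qquad
\psi:=\sum_{i=1}^l\big[(-H_i)_++(G_iH_i)_+\big].
$$

They showed that the tailored term $\psi^{VC}$ gives an exact penalty function under MPVC-MFCQ, while the classical $l_1$-term $\psi$ may fail to do so. The first result was later extended to quasinormality and its directional versions [3,4]. Further sufficient conditions for $\psi$ were given in [5]. For the related complementarity constraints, there are exact penalty results with fractional powers of the residual, in particular the square root [6,7]. There are also results for the product term itself, under second-order conditions [8] or for multi-affine objectives [9].

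These results concern prescribed constraint functions. Now, the feasible set of the counterexample in [2, Example 6.1] is a straight line, and the failure disappears once this line is described by a linear equation. One may therefore suspect that the tailored term only compensates for a poor choice of constraints. We examine this by admitting *every* description

$$
X=\{x\mid c_1(x)\le0,\dots,c_m(x)\le0\}\quad\text{near }x^*
$$

by finitely many smooth functions. This includes all ways of rewriting the constraints or adding redundant ones, but no auxiliary variables. We say that a description has *order* $p\in(0,1]$ if $f+\alpha\big(\sum_j(c_j)_+\big)^p$ is exact for all $C^{1,1}$ objectives with local minimizer $x^*$.

The table lists the best order that can be guaranteed over each class of problems. Here $b$ is the number of biactive constraints.

| Data $G_i,H_i$ | $C^1$-descriptions | $C^{1,1}$-descriptions | $C^\infty$-descriptions |
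|---|---|---|---|
| $C^\infty$, with MPVC-MFCQ | every $p<1$, but not $1$ | between $1/2$ and $2/3$ | $1/2$ |
| affine, $b\ge3$ | $1$ | $1$ | $b/(2b-2)$ |
| affine, $b\le2$ | $1$ | $1$ | $1$ |

The positive statements in the first row follow easily from [2]. To our knowledge, the impossibility results are new, as are the $C^{1,1}$ and polynomial descriptions behind the affine rows. The impossibility results do not follow from the failure of an error bound, which only refutes exactness for a nonsmooth objective. Our objectives are linear or quadratic.

Section 2 contains the definitions and the consequences of [2] that we need. Section 3 treats nonlinear data. In Section 4 we construct descriptions for affine data, and Section 5 shows that they are optimal. Section 6 collects some final remarks.

*Notation:* We write $t_+:=\max\{t,0\}$, componentwise for vectors. The norm is Euclidean, $d_S$ is the distance function of a set $S$, and $e_i$ is the $i$th unit vector. The class $C^{1,1}$ consists of the differentiable functions with locally Lipschitz gradient. A penalty function $f+\alpha\Psi$ is *exact* at $x^*$ if $x^*$ is a local minimizer of it for all sufficiently large $\alpha$.

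## 2. Preliminaries

For $x^*\in X$ we use the customary index sets $I_{+0},I_{+-},I_{0+},I_{00},I_{0-}$, whose two subscripts are the signs of $H_i(x^*)$ and $G_i(x^*)$, in this order. We put $b:=|I_{00}|$.

**Definition 2.1.** *MPVC-MFCQ* holds at $x^*$ if the gradients $\nabla H_i(x^*)$ $(i\in I_{0+}\cup I_{00})$ are linearly independent and some vector $d$ orthogonal to them satisfies

$$
\nabla H_i(x^*)^Td>0\quad(i\in I_{0-}),\qquad \nabla G_i(x^*)^Td<0\quad(i\in I_{+0}\cup I_{00}).
$$

By [2, Proposition 3.4, Corollaries 4.4 and 4.7], MPVC-MFCQ yields a constant $C$ such that

$$
d_X(x)\le C\psi^{VC}(x)\quad\text{for all }x\text{ near }x^*. \tag{2}
$$

**Definition 2.2.** Let $x^*\in X$.

(a) A *description* of $X$ at $x^*$ is a finite family $c=(c_1,\dots,c_m)$ of functions on an open neighbourhood $U$ of $x^*$ with $X\cap U=\{x\in U\mid c(x)\le0\}$. It is a $C^k$- or $C^{1,1}$-description if all $c_j$ belong to that class. Its $l_1$-penalty term is $\psi_c:=\sum_j(c_j)_+$.

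(b) The description has *order* $p\in(0,1]$ if $f+\alpha\psi_c^p$ is exact at $x^*$ for every $f\in C^{1,1}$ that has $x^*$ as a local minimizer over $X$.

Equations are covered as pairs of inequalities. A description of order $p$ also has every smaller order. It is essential that $c$ is chosen before $f$, since otherwise the redundant constraint $f(x^*)-f(x)\le0$ would give exactness trivially.

The error bound (2) provides the following benchmark.

**Proposition 2.3.** *Let MPVC-MFCQ hold at $x^*$.*

(a) *The description given in (1) has order $1/2$.*

(b) *For every $p\in(0,1)$ there is a $C^1$-description of order $p$.*

**Proof.** If $x^*$ is a local minimizer and $L$ is a local Lipschitz constant of $f$, projection onto $X$ gives $f(x)\ge f(x^*)-Ld_X(x)$ near $x^*$. By (2), it suffices to bound each summand of $\psi^{VC}$ by a multiple of $\psi_c^p$. Near $x^*$, the square of each summand is at most $\psi$, which proves (a).

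For $\eta\in\mathbb R^k$ put $\mu(\eta):=(\sum_i1/\eta_i)^{-1}$ if $\eta>0$, and $\mu(\eta):=0$ otherwise. On the positive orthant,

$$
\tfrac1k\min_i\eta_i\le\mu\le\min_i\eta_i,\qquad
0<\partial_i\mu=\mu^2/\eta_i^2\le1,\qquad
|\partial_i\partial_j\mu|\le2/\mu. \tag{3}
$$

Hence $\mu^{1/p}$ is $C^1$ on $\mathbb R^k$ for $p<1$. The functions $-H_i$ and $\mu(G_i,H_i)^{1/p}$ form a description $c$, and each summand of $\psi^{VC}$ is at most $2\psi_c^p$ near $x^*$. $\square$

We also use *Hoffman's bound* [10]. For every matrix $A$ there is a constant $C$ such that $d_S(x)\le C\|(Ax-\beta)_+\|$ for all $x$ and all $\beta$ for which $S:=\{\xi\mid A\xi\le\beta\}$ is nonempty.

## 3. An MPVC that no smooth description can repair

Write $x=(y,z_1,z_2,w,u_1,u_2)\in\mathbb R^6$, and let $X$ be given by

$$
y\ge0,\quad z_1y\le0,\quad z_2\le0,\quad z_1\le y+u_1w,\quad z_2\le-u_2w. \tag{4}
$$

This has the form (1) with $(G_1,H_1)=(z_1,y)$ and

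$$
H_2=-z_2,\quad H_3=y+u_1w-z_1,\quad H_4=-u_2w-z_2,\quad G_2=G_3=G_4=-1.
$$

At $x^*=0$ we have $I_{00}=\{1\}$ and $I_{0-}=\{2,3,4\}$, and MPVC-MFCQ holds with $d=-e_2-e_3$. We consider the convex quadratic objectives

$$
f_t(x):=(u_1-tu_2)^2+w^2-z_1-tz_2\qquad(t>0).
$$

**Lemma 3.1.** *Let $t>0$ and $\bar u:=(0,0,0,0,t,1)$.*

(a) *The origin is a global minimizer of $f_t$ over $X$.*

(b) *For all $r\in\mathbb R$, $\tau\ge0$ and $v\in\{e_1,-e_2,-e_3\}$, we have $r\bar u+\tau v\in X$. For $r\ne0$, the same holds if $v$ is one of*

$$
a_r^1:=(0,t,-1,1/r,0,0),\qquad a_r^2:=(t,0,0,-1/r,0,0).
$$

**Proof.** Let $x\in X$. If $z_1\le0$, then $f_t(x)\ge0$ because $z_2\le0$. Otherwise $y=0$, so that

$$
z_1+tz_2\le(u_1-tu_2)w\le(u_1-tu_2)^2+w^2.
$$

This proves (a). Part (b) follows by substitution into (4). $\square$

In particular, $f_t+\alpha\psi^{VC}$ is exact at $0$ for every $t>0$. The obstacle for smooth descriptions is that $f_t$ is minimal along the whole line $\mathbb R\bar u$, with a gradient whose direction depends on $t$. Finitely many constraint gradients at the origin cannot supply all these directions.

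**Theorem 3.2.** *Let $c=(c_1,\dots,c_m)$ be any $C^1$-description of the set (4) at $0$. For all but at most $m$ values of $t>0$, the following statements hold.*

(a) *The function $f_t+\alpha\psi_c$ is not exact at $0$.*

(b) *If $c$ is of class $C^{1,1}$, then $f_t+\alpha\psi_c^p$ is not exact at $0$ for any $p>2/3$.*

(c) *If $c$ is of class $C^3$, then $f_t+\alpha\psi_c^p$ is not exact at $0$ for any $p>1/2$.*

**Proof.** Constraints with $c_j(0)<0$ do not contribute near $0$, so we assume $c(0)=0$. Call $t$ exceptional if, for some $j$,

$$
\partial_2c_j(0)\ne0\quad\text{and}\quad\partial_3c_j(0)=t\,\partial_2c_j(0).
$$

There are at most $m$ exceptional values. Fix any other $t>0$, and put

$$
a:=a_r^1+a_r^2=(t,t,-1,0,0,0).
$$

Let $g$ be one of the $c_j$, and let $\xi:=\nabla g(0)$. Since $\mathbb R_+e_1\subseteq X$, we have $\xi_1\le0$. Therefore $g$ is of one of three types:

- (A) $\xi^Ta>0$;
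- (B) $\xi^Ta\le0$ and $\xi^T(a+e_1)<0$;
- (C) $\xi^Ta=\xi_1=0$.

For type (C) we have $\xi_3=t\xi_2$. As $t$ is not exceptional, this forces $\xi_1=\xi_2=\xi_3=0$.

Choose $\varepsilon>0$ so small that $q:=a+e_1+\varepsilon e_2$ satisfies $\xi^Tq<0$ for all constraints of type (B). For small $r,\delta>0$ put

$$
x(r,\delta):=r\bar u+\delta q,\qquad\text{so that}\qquad f_t(x(r,\delta))=-\varepsilon\delta. \tag{5}
$$

Since $g(r\bar u)\le0$, the mean value theorem gives $g(x(r,\delta))\le0$ for type (B). For type (C) we have $\xi^Tq=0$, and hence

$$
g(x(r,\delta))\le g(r\bar u)+\delta\|q\|\max_{0\le s\le\delta}\|\nabla g(x(r,s))-\nabla g(0)\|. \tag{6}
$$

For type (A) there is $\kappa>0$ with $\nabla g(r\bar u)^Ta\ge2\kappa$ for all small $r>0$. Consequently,

$$
\nabla g(r\bar u)^Ta_r^\nu\ge\kappa\quad\text{for some }\nu=\nu(r)\in\{1,2\}. \tag{7}
$$

(a) By (7), a constraint of type (A) initially increases along a feasible ray starting at $r\bar u$. Thus $g(r\bar u)<0$. For every small $r>0$ we can therefore choose $\delta_r\in(0,r)$ such that all constraints of type (A) are negative at $x(r,\delta_r)$. By (6), $\psi_c(x(r,\delta_r))=o(\delta_r)$ as $r\downarrow0$. In view of (5), for every $\alpha$ the penalty function is negative at points arbitrarily close to $0$.

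(b) Let $g$ be of type (A). Since $\|a_r^\nu\|=O(1/r)$, there is $M>0$ such that

$$
0\ge g(r\bar u+\tau a_r^\nu)\ge g(r\bar u)+\kappa\tau-M\tau^2/r^2
$$

whenever $r>0$ and $\tau/r\ge0$ are small. The choice $\tau=\kappa r^2/(2M)$ gives $g(r\bar u)\le-\kappa^2r^2/(4M)$.

As $g$ is locally Lipschitz, there is a fixed $\sigma>0$ such that all constraints of type (A) hold at $x_r:=x(r,\sigma r^2)$ for small $r$. Now (6) gives $\psi_c(x_r)=O(r^3)$, whereas $f_t(x_r)=-\varepsilon\sigma r^2$. This excludes every $p>2/3$.

(c) It suffices to show $g(x_r)_+=O(r^4)$ for type (C), since then $\psi_c(x_r)=O(r^4)$. Put $Q:=\nabla^2g(0)$. The function $r\mapsto g(r\bar u)$ has a local maximum at $0$, so $\xi^T\bar u=0$ and $\bar u^TQ\bar u\le0$.

If $\bar u^TQ\bar u<0$, then (6) gives $g(x_r)\le g(r\bar u)+O(r^3)<0$ for small $r>0$.

Suppose that $\bar u^TQ\bar u=0$. For $v\in\{e_1,-e_2,-e_3\}$ and every $\lambda\in\mathbb R$, the ray $\mathbb R_+(\lambda\bar u+v)$ is feasible and orthogonal to $\xi$. Hence

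$$
0\ge(\lambda\bar u+v)^TQ(\lambda\bar u+v)=2\lambda\,\bar u^TQv+v^TQv\quad\forall\lambda\in\mathbb R.
$$

It follows that $\bar u^TQv=0$ for these three vectors, and so $\bar u^TQq=0$. Since $g\in C^3$, we obtain $\nabla g(r\bar u)^Tq=O(r^2)$. Taylor expansion at $r\bar u$ yields

$$
g(x_r)=g(r\bar u)+\sigma r^2\nabla g(r\bar u)^Tq+O(r^4)=g(r\bar u)+O(r^4),
$$

and $g(r\bar u)\le0$ completes the proof. $\square$

By Proposition 2.3, the exponents in (a) and (c) are sharp. Part (c) says that no $C^3$-description of this set has a higher order than the plain product formulation. The same phenomenon occurs with linear objectives.

**Corollary 3.3.** *There is an MPVC constraint system in $\mathbb R^9$, with $G_i,H_i$ of degree at most two, $b=1$ and MPVC-MFCQ at $0$, for which the assertions of Theorem 3.2 hold with a family of linear objectives minimized at $0$.*

**Proof.** Write $f_t=q_0+tq_1+t^2q_2$, where

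$$
q_0=u_1^2+w^2-z_1,\qquad q_1=-2u_1u_2-z_2,\qquad q_2=u_2^2.
$$

Add to (4) the variables $s_0,s_1,s_2$ and the constraints $s_\nu-q_\nu(x)\ge0$, again with $G\equiv-1$. MPVC-MFCQ holds with $d$ extended by $(2,2,2)$, and the origin minimizes $s_0+ts_1+t^2s_2$ for every $t>0$.

If $\tilde c$ describes the new set, then $c(x):=\tilde c(x,q_0(x),q_1(x),q_2(x))$ describes (4) and has the same smoothness. On the graph of $(q_0,q_1,q_2)$, the new penalty function equals $f_t+\alpha\psi_c^p$. Hence Theorem 3.2 applies. $\square$

**Remark 3.4.** The failure is not caused by a lack of multipliers at $x^*$. The inequality $z_1\le u_1^2+w^2$ is valid on (4). Once it is added, $0$ is a KKT point for every $f_t$, yet Theorem 3.2 still applies.

## 4. Better descriptions for affine data

In this section all $G_i,H_i$ are affine, and no constraint qualification is assumed. We translate $x^*$ to $0$. Near $0$, the set $X$ coincides with the cone

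$$
Y:=\{x\in K\mid G_i(x)H_i(x)\le0\ (i\in I_{00})\},
$$

where

$$
K:=\{x\mid H_i(x)\ge0\ (i\in I_{00}\cup I_{0-}),\ H_i(x)=0\ (i\in I_{0+}),\ G_i(x)\le0\ (i\in I_{+0})\}.
$$

For $I\subseteq I_{00}$ let

$$
K_I:=\operatorname{conv}\{x\in Y\mid G_i(x)\le0\ (i\in I)\}.
$$

This is the convex hull of finitely many polyhedral cones. Hence $K_I=\{x\mid v^Tx\le0\ (v\in V_I)\}$ for a finite set $V_I$. These inequalities are disjunctive cuts in the sense of Balas [11], and they are valid conditionally:

$$
x\in Y,\quad H_i(x)>0\ (i\in I)\quad\Longrightarrow\quad v^Tx\le0\ (v\in V_I). \tag{8}
$$

Let $\mathcal I$ be the family of nonempty proper subsets of $I_{00}$. For $I\in\mathcal I$ and $v\in V_I$ define

$$
\rho_I(x):=\big(\min_{i\in I}H_i(x)\big)_+,\qquad
\gamma_{I,v}(x):=\min\{\rho_I(x),(v^Tx)_+\}.
$$

Finally, put

$$
\psi_0(x):=\psi(x)+\sum_{v\in V_\emptyset}(v^Tx)_+.
$$

We write $A\lesssim B$ if $A\le CB$ for all $x$ near $0$, with $C$ independent of $x$. We begin with a decomposition lemma.

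**Lemma 4.1.** *Let $P\subseteq Q$ be polyhedral convex cones, and let $Q$ be generated by finitely many vectors $g_\nu$. There is a constant $C$ such that every $x\in Q$ can be written as*

$$
x=x'+\sum_\nu\lambda_\nu g_\nu,\qquad x'\in P,\quad\lambda\ge0,\quad\sum_\nu\lambda_\nu\le Cd_P(x).
$$

**Proof.** Write $P=\{\xi\mid A\xi\le0\}$. The system $\lambda\ge0$, $A(x-\sum_\nu\lambda_\nu g_\nu)\le0$ is solvable because $x\in Q$. Its matrix does not depend on $x$. Its residual at $\lambda=0$ is $\|(Ax)_+\|\le\|A\|d_P(x)$, so Hoffman's bound gives the claim. $\square$

The next estimate takes the place of an error bound. To prove it, we write a point close to $x$ as an average of feasible points with small variance, so that the first-order terms of $f$ cancel. This is related in spirit to concave penalization in zero-one programming [12].

**Proposition 4.2.** *We have $d_Y^2\lesssim\psi_0$. Moreover, if $f\in C^{1,1}$ has $0$ as a local minimizer over $X$, then*

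$$
f(0)-f(x)\lesssim\psi_0(x)+\sum_{I\in\mathcal I}\sum_{v\in V_I}\rho_I(x)\gamma_{I,v}(x). \tag{9}
$$

**Proof.** Assume $f(0)=0$, and fix $x$ near $0$.

*Step 1: A chain of cones.* For $i\in I_{00}$ put $M_i:=\max\{0,G_i(x),H_i(x)\}$. Let $N_i$ be the linear function $G_i$ if $H_i(x)\ge G_i(x)$, and $H_i$ otherwise. Then

$$
N_i(x)_+^2\le M_iN_i(x)_+\le\psi_0(x). \tag{10}
$$

Relabel so that $I_{00}=\{1,\dots,b\}$ and $M_1\ge\dots\ge M_b$. Only finitely many orderings and choices of the $N_i$ occur, so all constants below can be taken independent of $x$.

For $k=0,\dots,b$ define

$$
Y_k:=\{\xi\in Y\mid N_i(\xi)\le0\ (i\le k)\},\qquad Q_k:=\operatorname{conv}Y_k,\qquad h_k:=d_{Q_k}(x).
$$

The $Q_k$ are decreasing polyhedral cones, so $h_0\le\dots\le h_b=:h$. We have $Q_0=K_\emptyset\subseteq K$ and

$$
Q_b=Y_b=\{\xi\in K\mid N_i(\xi)\le0\ (i\le b)\}.
$$

Hoffman's bound gives $d_K(x)\le h_0\lesssim\psi_0(x)$ and $h\lesssim\psi_0(x)+\sum_iN_i(x)_+$. Together with (10), this yields

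$$
h_0\lesssim\psi_0(x),\qquad h^2\lesssim\psi_0(x),\qquad M_bh\lesssim\psi_0(x)\ \ (\text{if }b\ge1). \tag{11}
$$

Since $d_Y(x)\le h$, the first assertion follows. If $h=0$, then $x$ is feasible and (9) is trivial. So let $h>0$.

*Step 2: Two decompositions.* Let $x^0$ be the projection of $x$ onto $Q_0$. The cone $Q_{k-1}$ is generated by finitely many unit vectors $g_{k\nu}\in Y_{k-1}$. Applying Lemma 4.1 for $k=1,\dots,b$, we obtain

$$
x^{k-1}=x^k+\sum_\nu\lambda_{k\nu}g_{k\nu},\qquad x^k\in Q_k,\quad\lambda_{k\nu}\ge0.
$$

Since $d_{Q_k}(x^{k-1})\le h_k+\|x-x^{k-1}\|$, induction shows that

$$
\sum_\nu\lambda_{k\nu}\lesssim h_k,\qquad\|x-x^k\|\lesssim h_k. \tag{12}
$$

Next, for $k=1,\dots,b$, put $R_k:=M_k+h$ and

$$
Z_k:=\{\xi\in Y_b\mid G_i(\xi)\le0,\ H_i(\xi)\le0\ (k\le i\le b)\}.
$$

By Hoffman's bound, (12) and the ordering of the $M_i$, we have $d_{Z_k}(x^b)\lesssim R_k$. Lemma 4.1 therefore gives

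$$
x^b=z^k+q^k,\qquad z^k\in Z_k,\quad q^k\in Y_b,\quad\|q^k\|\lesssim R_k.
$$

We claim that $Z_k+Y_{k-1}\subseteq Y$. Such a sum lies in $K$ and satisfies $N_i\le0$ for $i<k$. For $i\ge k$, adding an element of $Z_k$ leaves $H_i$ unchanged and does not increase $G_i$. This proves the claim.

*Step 3: Averaging.* Put $\theta_{k\nu}:=\lambda_{k\nu}/R_k$ and $\Theta:=1+\sum_{k,\nu}\theta_{k\nu}$. By (12), $1\le\Theta\lesssim1$. The points

$$
\xi^0:=x^b+\sum_{k,\nu}\theta_{k\nu}q^k\in Y_b,\qquad
\xi^{k\nu}:=z^k+\Theta R_kg_{k\nu}\in Z_k+Y_{k-1}
$$

belong to $Y$ and satisfy

$$
\xi^0+\sum_{k,\nu}\theta_{k\nu}\xi^{k\nu}
=\Theta x^b+\Theta\sum_{k,\nu}\lambda_{k\nu}g_{k\nu}=\Theta x^0. \tag{13}
$$

Moreover, $\|\xi^0-x\|\lesssim h$ and $\|\xi^{k\nu}-x\|\lesssim R_k$. Since $h,R_k\lesssim\|x\|$, all these points are close to $0$. With a local Lipschitz constant $L$ of $\nabla f$, each of them satisfies

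$$
0\le f(\xi)\le f(x)+\nabla f(x)^T(\xi-x)+L\|\xi-x\|^2.
$$

Add these inequalities with the weights $1$ and $\theta_{k\nu}$, and divide by $\Theta$. Using (13), (12) and then (11), we obtain

$$
-f(x)\lesssim h_0+h^2+\sum_{k=1}^bh_kR_k\lesssim\psi_0(x)+\sum_{k=1}^{b-1}M_kh_k. \tag{14}
$$

*Step 4: The remaining terms.* Fix $1\le k<b$. If $M_k<h_k$, then $M_kh_k\le h^2\lesssim\psi_0(x)$. So let $h_k\le M_k$, and put

$$
I:=\{i\le k\mid H_i(x)\ge G_i(x)\},\qquad J:=\{1,\dots,k\}\setminus I.
$$

Each $H_j$ is nonnegative on $Y$. It therefore vanishes at a convex combination of points of $Y$ only if it vanishes at every point with positive weight. This shows that

$$
Q_k=\{\xi\in K_I\mid H_j(\xi)\le0\ (j\in J)\}.
$$

Hoffman's bound and $h_k\le M_k$ now give

$$
M_kh_k\lesssim\sum_{v\in V_I}M_k\min\{M_k,(v^Tx)_+\}+\sum_{j\in J}M_kN_j(x)_+.
$$

The second sum is $\lesssim\psi_0(x)$ by (10), because $M_k\le M_j$. If $I=\emptyset$, so is the first. Otherwise $I\in\mathcal I$ and $M_k\le\rho_I(x)$, so the first sum is at most $\sum_{v\in V_I}\rho_I(x)\gamma_{I,v}(x)$. Inserting these bounds into (14) proves (9). $\square$

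It remains to turn the conditional cuts (8) into smooth inequalities. One way is to multiply constraints, as in [13]. The other uses the function $\mu$ from (3). Put

$$
p_b:=1\quad(b\le2),\qquad p_b:=\frac{b}{2b-2}\quad(b\ge3).
$$

**Theorem 4.3.** *Let all $G_i,H_i$ be affine, let $x^*\in X$, and let $b=|I_{00}|$.*

(a) *At $x^*$, the set $X$ has a description of order $p_b$ by polynomials of degree at most $\max\{2,b\}$.*

(b) *At $x^*$, the set $X$ has a $C^{1,1}$-description of order $1$.*

**Proof.** Both descriptions contain the constraints of (1) and the inequalities $v^Tx\le0$ $(v\in V_\emptyset)$. Hence $\psi_0\le\psi_c$.

(a) Add the inequalities

$$
v^Tx\prod_{i\in I}H_i(x)\le0\qquad(I\in\mathcal I,\ v\in V_I),
$$

which hold on $Y$ by (8). Fix $I$ and $v$, omit these subscripts, and put $k:=|I|\le b-1$. Then $\rho^k\gamma\le\psi_c$. The function $\gamma$ is Lipschitz and vanishes on $Y$, so $\gamma^2\lesssim d_Y^2\lesssim\psi_c$. Therefore, near $0$,

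$$
\rho\gamma=(\rho^k\gamma)^{1/k}(\gamma^2)^{(k-1)/(2k)}\lesssim\psi_c^{(k+1)/(2k)}\le\psi_c^{p_b}.
$$

Proposition 4.2 gives $f(0)-f(x)\lesssim\psi_c(x)^{p_b}$, as required.

(b) On the convex set $\Omega:=\{(\eta,s)\in\mathbb R^k\times\mathbb R\mid\eta>0\}$ define

$$
\Phi(\eta,s):=T(\mu(\eta),s),\qquad T(\mu,s):=\mu^2\frac{s}{\sqrt{\mu^2+s^2}},
$$

and put $\Phi:=0$ outside $\Omega$.

The quotient in $T$ is positively homogeneous of degree zero and smooth away from the origin. Its derivatives of order $j$ are thus $O(\mu^{-j})$, uniformly in $s$. Hence $\nabla T=O(\mu)$ and $\nabla^2T=O(1)$. By (3) and the chain rule,

$$
|\Phi|\le\mu^2,\qquad\nabla\Phi=O(\mu),\qquad\nabla^2\Phi=O(1)\quad\text{on }\Omega.
$$

Since $\mu(\eta)$ is at most the distance from $(\eta,s)$ to the complement of $\Omega$, the function $\Phi$ is $C^{1,1}$ on the whole space.

Now add the inequalities

$$
c_{I,v}(x):=\Phi\big((H_i(x))_{i\in I},v^Tx\big)\le0\qquad(I\in\mathcal I,\ v\in V_I),
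$$

which hold on $Y$ by (8). For $s>0$ we have $T(\mu,s)\ge\mu\min\{\mu,s\}/\sqrt2$. By (3), it follows that $\rho_I\gamma_{I,v}\le\sqrt2\,|I|^2(c_{I,v})_+$. Proposition 4.2 gives $f(0)-f(x)\lesssim\psi_c(x)$. $\square$

## 5. Sharpness in the affine case

We now show that neither the order in Theorem 4.3(a) nor the smoothness in Theorem 4.3(b) can be improved, even under MPVC-MFCQ.

Let $b\ge3$ and $k:=b-1$. For $x=(y,z,w)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$ consider the $l=b$ pairs

$$
(G_i,H_i):=(z_i,y_i)\quad(i=1,\dots,k),\qquad(G_b,H_b):=\Big(w+\sum_{i=1}^kz_i,\ w\Big). \tag{15}
$$

All of them are biactive at $0$, and MPVC-MFCQ holds with $d=(0,(-1,\dots,-1),0)$.

For a vector $a\in\mathbb R^k$ with positive entries put

$$
\ell(y):=\frac1k\sum_{i=1}^k\frac{y_i}{a_i},\qquad
f_a(x):=\sum_{i=1}^k\Big(\frac{y_i}{a_i}-\ell(y)\Big)^2-\ell(y)G_b(x)+G_b(x)^2.
$$

The origin minimizes this quadratic form over $X$. To see this, let $x\in X$.

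- If some $y_i$ vanishes, then $f_a\ge\ell^2-\ell G_b+G_b^2\ge0$.
- If $y>0$, then $z\le0$ and so $G_b\le w$. Together with $wG_b\le0$, this forces $G_b\le0$, and again $f_a\ge0$.

On the other hand,

$$
f_a(ra,0,\delta)=-r\delta+\delta^2. \tag{16}
$$

We use the vectors $a(s)$ with entries $a_i(s):=s^{(2k)^{i-1}}$, where $s>0$. The following lemma limits how strongly a valid smooth inequality can be violated at the points in (16).

**Lemma 5.1.** *Let $X$ be given by (15), and let $1\le j\le k-1$. Suppose that $g$ is of class $C^{2j}$ near $0$ and that $g\le0$ on $X$ near $0$. Then, for every sufficiently small $s>0$, there are a constant $C\ge0$ and a function $\omega\ge0$ with $\omega(r)=o(r^j)$ such that*

$$
g(ra(s),0,\delta)\le\omega(r)\delta+C\delta^2\quad\text{for all small }r,\delta>0.
$$

*If $g$ is of class $C^{2j+1}$, one can take $\omega(r)=O(r^{j+1})$.*

**Proof.** Let $P\ne0$ be a polynomial in $y$ of degree less than $2k$. The substitution $y=a(s)$ turns distinct monomials into distinct powers of $s$. Call the monomial of $P$ with the smallest power *dominant*. For small $s>0$, the value $P(a(s))$ is nonzero and has the sign of the dominant coefficient.

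If $\deg P<k$, the dominant monomial omits some variable $y_i$, and it remains dominant after setting $y_i=0$. Consequently,

$$
\begin{gathered}
\deg P<k\ \text{ and }\ P(a(s))>0\text{ for all small }s\\
\Longrightarrow\quad P(\bar y)>0\text{ for some }\bar y\ge0\text{ with a zero entry.}
\end{gathered} \tag{17}
$$

Put $g_0(y):=g(y,0,0)$ and $g_1(y):=\partial_wg(y,0,0)$. Then $g_0(y)\le0$ for small $y\ge0$. With $a=a(s)$,

$$
g(ra,0,\delta)=g_0(ra)+g_1(ra)\delta+O(\delta^2). \tag{18}
$$

If $y\ge0$ and $y_i=0$, both $(y,\tau e_i,0)$ and $(y,-\tau e_i,\tau)$ are feasible for $\tau\ge0$. Expand $g$ at $(y,0,0)$ and add its values at these two points. This gives a constant $M$ such that

$$
2g_0(y)+\tau g_1(y)\le M\tau^2 \tag{19}
$$

for all such $y$ and $\tau$ that are small enough.

Suppose first that the Taylor polynomial of degree $j$ of $g_1$ at $0$ vanishes. Then both assertions follow from (18) with $\omega(r):=|g_1(ra)|$.

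Otherwise, let $P$ be its lowest nonzero homogeneous part, of degree $\nu\le j<k$. We show that $\omega=0$ works. If $P(a(s))<0$ for small $s$, then $g_1(ra)<0$ for small $r>0$, and (18) gives the claim.

In the remaining case, take $\bar y$ from (17). Insert $y=r\bar y$ and $\tau=\sigma r^\nu$ into (19), with a small fixed $\sigma>0$. This gives $g_0(r\bar y)\le-\kappa r^{2\nu}$ for some $\kappa>0$ and all small $r>0$. Hence the Taylor polynomial of degree $2\nu$ of $g_0$ at $0$ does not vanish.

Its lowest nonzero homogeneous part has degree at most $2\nu<2k$, so it is nonzero at $a(s)$ for small $s$. It is negative there, because $g_0(ra)\le0$. Thus $g_0(ra)\le-\kappa'r^{2\nu}$ for some $\kappa'>0$ and all small $r>0$. Since $g_1(ra)\le C'r^\nu$ for some $C'$, we obtain

$$
g_0(ra)+g_1(ra)\delta\le-\kappa'r^{2\nu}+C'r^\nu\delta\le\frac{C'^2}{4\kappa'}\,\delta^2.
$$

Together with (18), this completes the proof. $\square$

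**Theorem 5.2.** *Let $b\ge3$, and let $c$ be any $C^2$-description at $0$ of the feasible set given by (15). For all sufficiently small $s>0$, the following statements hold.*

(a) *The function $f_{a(s)}+\alpha\psi_c$ is not exact at $0$.*

(b) *If $c$ is of class $C^{2b-3}$, then $f_{a(s)}+\alpha\psi_c^p$ is not exact at $0$ for any $p>b/(2b-2)$.*

**Proof.** Since $c$ has finitely many components, Lemma 5.1 applies to all of them for every sufficiently small $s$. Put $a:=a(s)$.

(a) Take $j=1$ and $\delta=\sigma r$. By (16) and the lemma, there is a constant $C$, independent of $\sigma$, such that

$$
(f_a+\alpha\psi_c)(ra,0,\sigma r)\le\big(-\sigma+(1+\alpha C)\sigma^2\big)r^2+o(r^2).
$$

Given $\alpha$, choose $0<\sigma<1/(1+\alpha C)$. The right-hand side is then negative for all small $r>0$.

(b) Take $j=k-1$, so that $2j+1=2b-3$, and let $\delta=r^k$. Then

$$
f_a(ra,0,r^k)=-r^{k+1}+r^{2k},\qquad\psi_c(ra,0,r^k)=O(r^{2k}).
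$$

We have $2k>k+1$, and $p>b/(2b-2)$ means that $2kp>k+1$. For every $\alpha$, the penalty function is therefore negative at these points once $r$ is small. $\square$

Theorems 4.3 and 5.2 together give the exact answer for affine data.

**Corollary 5.3.** *Let $b\ge0$ and $p\in(0,1]$. Every MPVC with affine $G_i,H_i$ has a $C^\infty$-description of order $p$ at each feasible point with $b$ biactive constraints if and only if $p\le p_b$. A $C^2$-description of order $1$ exists in all these cases if and only if $b\le2$. Both equivalences remain true if only points satisfying MPVC-MFCQ are considered.*

## 6. Final remarks

Under MPVC-MFCQ, the tailored penalty term of [2] cannot in general be replaced by the $l_1$-term of a finite smooth description that is independent of the objective. For nonlinear data, one biactive constraint already rules out all $C^1$-descriptions. For affine data, three biactive constraints are needed to rule out all $C^2$-descriptions, and a suitable $C^{1,1}$-description always exists.

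All our results are local, and reformulations with auxiliary variables are not covered. The descriptions of Section 4 may contain exponentially many inequalities, so they serve to identify the optimal order and are not proposed as a numerical method. One entry of the table in Section 1 remains undetermined: we do not know whether every MPVC with smooth data satisfying MPVC-MFCQ has a $C^{1,1}$-description of order $2/3$.

## References

[1] W. Achtziger, C. Kanzow, Mathematical programs with vanishing constraints: Optimality conditions and constraint qualifications, Mathematical Programming 114 (2008) 69–99.

[2] T. Hoheisel, C. Kanzow, J.V. Outrata, Exact penalty results for mathematical programs with vanishing constraints, Nonlinear Analysis 72 (2010) 2514–2526.

[3] T. Nath, A. Khare, On an exact penalty result and new constraint qualifications for mathematical programs with vanishing constraints, arXiv:1806.00632, 2018.

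[4] M. Benko, M. Červinka, T. Hoheisel, Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs, arXiv:1906.08337, 2019.

[5] Q. Hu, J. Wang, Y. Chen, Z. Zhu, On an $l_1$ exact penalty result for mathematical programs with vanishing constraints, Optimization Letters, doi:10.1007/s11590-016-1034-4.

[6] Z.-Q. Luo, J.-S. Pang, D. Ralph, S.-Q. Wu, Exact penalization and stationarity conditions of mathematical programs with equilibrium constraints, Mathematical Programming 75 (1996) 19–76.

[7] O.L. Mangasarian, J.-S. Pang, Exact penalty functions for mathematical programs with linear complementarity constraints, Optimization 42 (1997) 1–8.

[8] D. Ralph, S.J. Wright, Some properties of regularization and penalization schemes for MPECs, Optimization Methods and Software 19 (2004) 527–556.

[9] Y. Hu, X. Liu, The exactness of the $\ell_1$ penalty function for a class of mathematical programs with generalized complementarity constraints, arXiv:2206.04844, 2022.

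[10] A.J. Hoffman, On approximate solutions of systems of linear inequalities, Journal of Research of the National Bureau of Standards 49 (1952) 263–265.

[11] E. Balas, Disjunctive programming, Annals of Discrete Mathematics 5 (1979) 3–51.

[12] M. Raghavachari, On connections between zero-one integer programming and concave programming under linear constraints, Operations Research 17 (1969) 680–684.

[13] H.D. Sherali, W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM Journal on Discrete Mathematics 3 (1990) 411–430.
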